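# Analog Over-the-Air Machine Learning at the Gaussian Rate: Lifting the Curse of Heavy-Tailed Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge server and $N$ agents minimize a strongly convex loss on $\mathbb R^d$ by superposing analog gradients on a fading channel with $\alpha$-stable interference. For this system, Yang, Chen, Quek, and Poor bounded the $\alpha$-th moment of the error after $k$ rounds by $\mathcal O(k^{-(\alpha-1)})$. We improve the rate to $\mathcal O(k^{-\alpha/2})$ without additional bandwidth, transmit energy, or channel state information. In fact the mean square error is $\mathcal O(1/k)$, as it is under Gaussian noise. The agents apply a common random rotation, and the server clips the received vector at one of its own order statistics. This clipping map has constant divergence, which makes the gradient estimate exactly unbiased for every realization of the interference. The estimate also has finite variance. A lower bound matches the dependence on all system parameters, and a refined receiver attains the exact minimax constant as $d\to\infty$. Finally, without a change at the transmitters, no processing at the server can achieve a worst-case mean square error of smaller order than $k^{-2/(4-\alpha)}$.

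## I. Introduction

The subject of this paper is distributed learning over a shared wireless channel. Each of $N$ agents holds a loss $f_n:\mathbb R^d\to\mathbb R$, and an edge server seeks the minimizer of
$$f(\boldsymbol w)=\frac1N\sum_{n=1}^N f_n(\boldsymbol w).\tag{1}$$
In analog over-the-air gradient descent (GD) [2], all agents transmit their gradients at once on $d$ common waveforms. The server observes a faded sum of the gradients plus interference.

Yang *et al.* [1] analyzed this method when the interference has tail index $\alpha\in(1,2)$. Their main theorem assumes that $f$ is smooth and strongly convex with an $\alpha$-positive definite Hessian, that the local gradients are bounded by $G$, and that the interference obeys $\mathbb E\Vert\boldsymbol\xi_k\Vert_\alpha^\alpha\le C$. With learning rate $\theta/k$ it gives, up to higher-order terms,
$$\mathbb E\Vert\boldsymbol w_k-\boldsymbol w^*\Vert_\alpha^\alpha\le\frac{4\theta^\alpha\big(C+\sigma^\alpha G^\alpha d^{1-1/\alpha}N^{-\alpha/2}\big)}{\mu\theta L-\alpha+1}\cdot\frac1{k^{\alpha-1}}.\tag{2}$$
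Here $\mu$ and $\sigma^2$ are the mean and variance of the fading, and $L$ is a curvature constant. The exponent vanishes as $\alpha\downarrow1$, and [1] regards this slowdown as the curse of interference. We show that it can be removed on the same channel.

### A. Main Contributions

We keep the channel of [1] and add two operations to the algorithm: a common random rotation at the agents, and clipping at an order statistic at the server.

- **A faster rate under weaker assumptions.** For $\alpha\in(1,2]$ and $d\ge2$, the last iterate has mean square error $\mathcal O(1/k)$ (Theorem 1). The exponent $\alpha-1$ in (2) thereby becomes $\alpha/2$. We need neither an $\alpha$-positive definite Hessian nor a finite $\alpha$-th moment. The interference may be skewed, uncentered, and dependent over time. The rate extends to every $\alpha\in(0,1]$ when $d>2/\alpha$.
- **Optimality.** For stable interference of scale $\delta$ and $\sigma^2\le N\mu^2$, the asymptotic minimax error is $(d\delta^2+\sigma^2G^2/N)/(\mu^2\gamma^2k)$ up to a factor depending only on $\alpha$, where $\gamma$ is the strong convexity constant (Theorem 2). We determine the exact constant as $d\to\infty$ (Theorem 3).
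- **A separation from all server-side methods.** If the agents transmit as in [1], every algorithm has worst-case mean square error $\Omega(k^{-2/(4-\alpha)})$ once $N\ge3$, even if it knows the fading distribution (Theorem 4).

For example, at $\alpha=3/2$ the bound (2) corresponds to a squared error of order $k^{-2/3}$. No server-side method can improve on $k^{-4/5}$, and our scheme attains $k^{-1}$.

### B. Prior Art

The proof of (2) follows the approach of Wang *et al.* [3]. Later work obtained the $p$-th moment rate $k^{-(p-1)}$ for unmodified stochastic GD under weaker conditions, when the noise has a finite $p$-th moment; see [4]–[6]. Clipping gives a squared error of order $k^{-2(p-1)/p}$, which is optimal if nothing more is known about the noise [7]. For over-the-air learning under stable interference, adaptive learning rates [8] and median anchored clipping [9] have been proposed. The latter clips at a preset distance from the median entry, and its bound has a residual term.

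Faster rates are known for structured noise. When the *total* gradient noise is symmetric, nonlinear stochastic GD [10], [11] and medians of repeated gradients [12] reach or nearly reach the rate $1/k$. Controlled asymmetry is treated in [12], [13]; the strongly convex guarantee of [12] then becomes $\widetilde{\mathcal O}(k^{-1/2})$. In the model of [1] the total noise is generally asymmetric, because it includes the fading, of which only two moments are specified. Theorem 4 shows that this obstacle is real, and it applies to each of these methods when run on that channel. For symmetric interference one could avoid it by repeating each gradient within a fading block and taking medians, in the spirit of [12]. That multiplies the bandwidth and the energy.

Several of our ingredients have precedents.

- A unitary transform followed by clipping is a standard defense against impulsive noise in OFDM [14].
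- Shared random rotations give unbiased compression in [15]. Michelusi [16] uses them against persistent interference in non-coherent over-the-air optimization.
- The use of the divergence theorem to evaluate a spherical average is familiar from bandit optimization [17].
- Divergence-free estimators combined with random orthogonal matrices underlie orthogonal AMP [18].
- The constant divergence of soft thresholding at a fixed rank is the degrees-of-freedom formula for least angle regression with an orthogonal design [19].

To our knowledge, the resulting exactly unbiased, finite-variance gradient receiver and the optimal rates derived from it are new.

Throughout, $\Vert\cdot\Vert$ is the Euclidean norm, $\boldsymbol e_i$ is the $i$-th unit vector, and $|\boldsymbol y|_{(1)}\ge\dots\ge|\boldsymbol y|_{(d)}$ are the ordered magnitudes of the entries of $\boldsymbol y$. Table I lists the main symbols.

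Section II describes the system. Section III gives the convergence rates, Section IV gives the fundamental limits, and Section V concludes.

**Table I. Notation Summary**

| Notation | Definition |
|---|---|
| $h_{n,k}$; $\mu$; $\sigma^2$ | Fading of agent $n$ in round $k$; its mean; a bound on its variance |
| $\boldsymbol\xi_k$; $\alpha$ | Interference; its tail index |
| $\delta$; $\nu$ | Scale of the stable law; scale in the tail bound |
| $\boldsymbol U_k$; $T$ | Common rotation; receiver map |
| $\boldsymbol v_k$; $\boldsymbol y_k$; $\boldsymbol g_k$ | Faded aggregate; received vector; gradient estimate |
| $\gamma$; $\lambda$; $\eta_k$ | Strong convexity constant; smoothness constant; learning rate |

## II. System Model

### A. Setting

The losses $f_n$ are differentiable, and $\boldsymbol w^*$ minimizes (1) over $\mathbb R^d$. The server knows a closed convex set $\mathcal W$ containing $\boldsymbol w^*$, and $\Pi$ denotes the projection onto it. The choice $\mathcal W=\mathbb R^d$ is allowed. Training starts from a fixed $\boldsymbol w_1\in\mathcal W$.

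### B. Analog Over-the-Air Model Training

In round $k$ the server broadcasts $\boldsymbol w_k$. From shared randomness, all parties obtain a matrix $\boldsymbol U_k$ that is uniform (Haar distributed) on the orthogonal group $O(d)$. We call it a rotation, although reflections are included. Agent $n$ transmits
$$x_n(t)=\langle\mathbf s(t),\boldsymbol U_k\nabla f_n(\boldsymbol w_k)\rangle,$$
where $\mathbf s(t)$ collects $d$ orthonormal waveforms. With the channel and matched filters of [1], the server obtains
$$\boldsymbol y_k=\boldsymbol U_k\boldsymbol v_k+\boldsymbol\xi_k,\qquad\boldsymbol v_k=\frac1N\sum_{n=1}^Nh_{n,k}\nabla f_n(\boldsymbol w_k).\tag{3}$$
It applies a map $T:\mathbb R^d\to\mathbb R^d$, undoes the rotation, and updates the model:
$$\boldsymbol g_k=\boldsymbol U_k^{\mathsf T}T(\boldsymbol y_k),\qquad\boldsymbol w_{k+1}=\Pi(\boldsymbol w_k-\eta_k\boldsymbol g_k).\tag{4}$$

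Let $\mathcal F_k$ be the history before round $k$. The gains $h_{1,k},\dots,h_{N,k}$ are i.i.d. and independent of $\mathcal F_k$, with mean $\mu>0$ and variance at most $\sigma^2$. The matrix $\boldsymbol U_k$ is independent of the collection consisting of $\mathcal F_k$, these gains, and $\boldsymbol\xi_k$.

**Remark 1.** *The algorithm of [1] is the case in which $\boldsymbol U_k$, $T$, and $\Pi$ are identities. The rotation changes neither the number of waveforms nor the energy $\int x_n(t)^2dt=\Vert\nabla f_n(\boldsymbol w_k)\Vert^2$.*

### C. Heavy-Tailed Interference

**Definition 1.** *A random variable $\xi$ is symmetric $\alpha$-stable with scale $\delta>0$ if $\mathbb Ee^{\mathrm i\omega\xi}=\exp(-\delta^\alpha|\omega|^\alpha)$, where $\alpha\in(0,2]$.*

In [1] the entries of $\boldsymbol\xi_k$ are i.i.d. with this law. For $\alpha<2$ one has $\mathbb E|\xi|^\alpha=\infty$, so the moment hypothesis of (2) holds for stable noise only after $\alpha$ is replaced by a smaller exponent. We work with tail probabilities instead. The truncation inequality for characteristic functions gives
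$$\mathbb P(|\xi|>t)\le\frac t2\int_{-2/t}^{2/t}\big(1-e^{-\delta^\alpha|\omega|^\alpha}\big)d\omega\le\frac2{\alpha+1}\Big(\frac{2\delta}t\Big)^\alpha.\tag{5}$$

The identity receiver is unbiased but has infinite variance. Clipping at a fixed level has finite variance but is biased. *Can a single receiver be unbiased and have finite variance?* The next section constructs one.

## III. Convergence Analysis

### A. Preliminaries

Write $\chi_t(x)=\operatorname{sgn}(x)\min\{|x|,t\}$ for clipping at level $t$.

**Definition 2.** *For an integer $0\le m\le d-1$, the rank-$m$ receiver $T_m$ is given by*
$$T_m(\boldsymbol y)_i=\frac d{d-m}\,\chi_{\tau}(y_i),\qquad\tau=|\boldsymbol y|_{(m+1)}.\tag{6}$$

For instance, when $d=2$ we have $T_1(\boldsymbol y)=2\min\{|y_1|,|y_2|\}\,(\operatorname{sgn}y_1,\operatorname{sgn}y_2)^{\mathsf T}$.

**Definition 3.** *The $j$-trimmed energy of $\boldsymbol y$ is $r_j(\boldsymbol y)=\sum_{i>j}|\boldsymbol y|_{(i)}^2$.*

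**Assumption 1.** *The function $f$ is $\gamma$-strongly convex.*

**Assumption 2.** *The function $f$ is $\lambda$-smooth.*

**Assumption 3.** *For all $\boldsymbol w\in\mathcal W$, $\ \frac1N\sum_n\Vert\nabla f_n(\boldsymbol w)\Vert^2\le G^2+B^2\Vert\boldsymbol w-\boldsymbol w^*\Vert^2$.*

**Assumption 4.** *For each $k$, the entries of $\boldsymbol\xi_k$ are independent and satisfy $\mathbb P(|\xi_{k,i}|>t)\le(\nu/t)^\alpha$ for all $t>0$.*

The gradient bound of [1] gives Assumption 3 with $B=0$. It is compatible with strong convexity only on a bounded set. With $B>0$, Assumption 3 holds on all of $\mathbb R^d$ whenever the local gradients are Lipschitz.

By (5), stable interference satisfies Assumption 4, with $\nu=2\delta$ when $\alpha\ge1$. By Markov's inequality, so does any interference with i.i.d. entries and $\mathbb E\Vert\boldsymbol\xi_k\Vert_\alpha^\alpha\le C$, with $d\nu^\alpha=C$.

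### B. Convergence Rate of Rotated Over-the-Air GD

The first lemma shows that the bias of a receiver is determined by its divergence.

**Lemma 1.** *Let $d\ge2$, let $T$ be Lipschitz with $\operatorname{div}T=d$ almost everywhere, and let $\boldsymbol U$ be uniform on $O(d)$. Then for all fixed $\boldsymbol v,\boldsymbol\xi\in\mathbb R^d$,*
$$\mathbb E\big[\boldsymbol U^{\mathsf T}T(\boldsymbol U\boldsymbol v+\boldsymbol\xi)\big]=\boldsymbol v.\tag{7}$$
*Every $T_m$ satisfies these hypotheses.*

*Proof:* Denote the left side of (7) by $F(\boldsymbol v)$. For $\boldsymbol Q\in O(d)$ the matrix $\boldsymbol U\boldsymbol Q$ is uniform, so $F(\boldsymbol Q\boldsymbol v)=\boldsymbol QF(\boldsymbol v)$. Taking $\boldsymbol Q=-\boldsymbol I$ gives $F(\boldsymbol0)=\boldsymbol0$. For $\boldsymbol v\ne\boldsymbol0$, take the $\boldsymbol Q$ that fixes $\boldsymbol v$ and negates its orthogonal complement. This shows that $F(\boldsymbol v)$ is a multiple of $\boldsymbol v$.

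Let $\mathbb B$ be the ball with center $\boldsymbol\xi$ and radius $\Vert\boldsymbol v\Vert$, with outer normal $\boldsymbol n$. The point $\boldsymbol U\boldsymbol v+\boldsymbol\xi$ is uniform on $\partial\mathbb B$. The divergence theorem for Lipschitz fields yields
$$\langle\boldsymbol v,F(\boldsymbol v)\rangle=\frac{\Vert\boldsymbol v\Vert}{|\partial\mathbb B|}\int_{\partial\mathbb B}\langle\boldsymbol n,T\rangle=\frac{\Vert\boldsymbol v\Vert}{|\partial\mathbb B|}\int_{\mathbb B}\operatorname{div}T=\Vert\boldsymbol v\Vert^2,$$
since $|\mathbb B|/|\partial\mathbb B|=\Vert\boldsymbol v\Vert/d$. This proves (7).

The threshold $|\boldsymbol y|_{(m+1)}$ is 1-Lipschitz in the maximum norm, and $\chi_t(x)$ is 1-Lipschitz in each of $x$ and $t$. Hence
$$\Vert T_m(\boldsymbol y)-T_m(\boldsymbol y')\Vert_\infty\le\frac{2d}{d-m}\Vert\boldsymbol y-\boldsymbol y'\Vert_\infty.\tag{8}$$
Outside a null set the magnitudes $|y_i|$ are distinct and nonzero, so their order and the signs are locally constant. If $i$ indexes one of the $m$ largest, then $T_m(\boldsymbol y)_i$ is locally a function of a different entry, and $\partial_iT_m(\boldsymbol y)_i=0$. For each of the other $d-m$ indices, $\partial_iT_m(\boldsymbol y)_i=d/(d-m)$. These derivatives sum to $d$. ∎

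The next two lemmas control the second moment.

**Lemma 2.** *For $0\le j\le m\le d-1$, fixed $\boldsymbol v,\boldsymbol\xi$, and uniform $\boldsymbol U$,*
$$\mathbb E\Vert T_m(\boldsymbol U\boldsymbol v+\boldsymbol\xi)\Vert^2\le\kappa_{m,j}\big(\Vert\boldsymbol v\Vert^2+r_j(\boldsymbol\xi)\big),\qquad\kappa_{m,j}=\Big(\frac d{d-m}\Big)^2\frac{m+1}{m+1-j}.$$

*Proof:* Put $\boldsymbol y=\boldsymbol U\boldsymbol v+\boldsymbol\xi$ and $\tau=|\boldsymbol y|_{(m+1)}$. Then
$$\sum_i\chi_\tau(y_i)^2=(m+1)\tau^2+r_{m+1}(\boldsymbol y),\qquad r_j(\boldsymbol y)\ge(m+1-j)\tau^2+r_{m+1}(\boldsymbol y).$$
Therefore $\Vert T_m(\boldsymbol y)\Vert^2\le\kappa_{m,j}r_j(\boldsymbol y)$. Let $A$ index the $j$ largest magnitudes of $\boldsymbol\xi$. We have $r_j(\boldsymbol y)\le\sum_{i\notin A}y_i^2$. Because $\mathbb E[\boldsymbol U\boldsymbol v]=\boldsymbol0$, the mean of this sum is at most $\Vert\boldsymbol v\Vert^2+r_j(\boldsymbol\xi)$. ∎

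**Lemma 3.** *Let Assumption 4 hold and let $0\le j\le d-1$. Put $q=(j+1)\alpha$ and $t_0=\nu\,(ed/(j+1))^{1/\alpha}$. Then*
$$\mathbb P\big(|\boldsymbol\xi_k|_{(j+1)}>t\big)\le(t_0/t)^q.\tag{9}$$
*If $q>2$, then $\mathbb E\,r_j(\boldsymbol\xi_k)\le d\,t_0^2\,q/(q-2)$.*

*Proof:* A union bound over sets of $j+1$ entries bounds the probability by $\binom d{j+1}(\nu/t)^q$, and $\binom d{j+1}\le(ed/(j+1))^{j+1}$. For the second claim, use $r_j(\boldsymbol\xi_k)\le d|\boldsymbol\xi_k|_{(j+1)}^2$ and $\int_0^\infty2t\min\{1,(t_0/t)^q\}dt=t_0^2q/(q-2)$. ∎

These lemmas lead to the main result.

**Theorem 1.** *Let Assumptions 1–4 hold with $\alpha\in(1,2]$ and $d\ge2$. Run (4) with $T=T_{\lfloor d/2\rfloor}$, and put*
$$c_\alpha=\frac{\alpha(4e)^{2/\alpha}}{\alpha-1},\qquad S=8\Big(c_\alpha d\nu^2+\frac{\sigma^2G^2}N\Big),\qquad\Lambda=8\Big(\mu^2\lambda^2+\frac{\sigma^2B^2}N\Big).$$

*(i) If $\eta_k=\theta/(k+k_0)$ with $\theta>1/(\mu\gamma)$ and $k_0\ge\theta\Lambda/(\mu\gamma)$, then for every $k\ge1$,*
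$$\mathbb E\Vert\boldsymbol w_k-\boldsymbol w^*\Vert^2\le\frac{\theta^2S}{\mu\gamma\theta-1}\cdot\frac1{k+k_0}+\Big(\frac{k_0+1}{k+k_0}\Big)^{\mu\gamma\theta}\Vert\boldsymbol w_1-\boldsymbol w^*\Vert^2.\tag{10}$$

*(ii) If $\eta_k=\theta/k$ with $\theta>1/(2\mu\gamma)$, then*
$$\limsup_{k\to\infty}k\,\mathbb E\Vert\boldsymbol w_k-\boldsymbol w^*\Vert^2\le\frac{\theta^2S}{2\mu\gamma\theta-1}.\tag{11}$$

*Proof:* See Appendix A. ∎

**Remark 2.** *Hölder's and Jensen's inequalities give $\mathbb E\Vert\boldsymbol x\Vert_\alpha^\alpha\le d^{1-\alpha/2}(\mathbb E\Vert\boldsymbol x\Vert^2)^{\alpha/2}$. With $C=d\nu^\alpha$, (11) therefore implies*
$$\mathbb E\Vert\boldsymbol w_k-\boldsymbol w^*\Vert_\alpha^\alpha\le\Big(\frac{8\theta^2}{2\mu\gamma\theta-1}\Big)^{\alpha/2}\Big(c_\alpha^{\alpha/2}C+\frac{\sigma^\alpha G^\alpha d^{1-\alpha/2}}{N^{\alpha/2}}\Big)\frac{1+o(1)}{k^{\alpha/2}}.$$
*This has the form of (2), with a strictly larger exponent for every $\alpha<2$.*

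**Remark 3.** *The receiver has no threshold to tune. Neither it nor the learning rate uses $\alpha$ or $\nu$.*

**Remark 4.** *Identity (7) holds for each value of the interference separately. This is why the interference need not be centered, symmetric, or independent across rounds.*

Slower learning rates are also covered.

**Corollary 1.** *In the setting of Theorem 1, if $\eta_k=\theta k^{-\rho}$ with $\theta>0$ and $\rho\in(0,1)$, then $\mathbb E\Vert\boldsymbol w_k-\boldsymbol w^*\Vert^2=\mathcal O(k^{-\rho})$.*

*Proof:* See Appendix B. ∎

In the metric of (2) this is $\mathcal O(k^{-\rho\alpha/2})$, compared with $\mathcal O(k^{-\rho(\alpha-1)})$ in [1, Corollary 1].

### C. Heavier Tails and Cheaper Rotations

**Corollary 2.** *Theorem 1 remains valid in the following forms.*

*(a) Replace Assumption 4 by $\sup_k\mathbb E\,r_j(\boldsymbol\xi_k)\le V$, and use $T_m$ with $j\le m\le d-1$. Then the theorem holds with $\kappa_{m,j}$ in place of $8$ and $V$ in place of $c_\alpha d\nu^2$.*

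*(b) Let $\alpha\in(0,1]$ and $d>2/\alpha$. For a suitable $m$, the theorem holds for $T_m$ with $8$ and $c_\alpha$ replaced by constants depending only on $\alpha$.*

*(c) Split the coordinates into pairs and at most one triple. Let $\boldsymbol U_k$ be block diagonal with uniform orthogonal blocks, where all pairs may share one block, and apply $T_1$ within each block. Then the theorem holds with unchanged constants.*

*Proof:* See Appendix B. ∎

**Remark 5.** *Part (a) allows $j$ entries per round to be jammed with unlimited power, provided the jammer does not know $\boldsymbol U_k$. Part (b) includes Cauchy interference for $d\ge3$. Part (c) needs only one shared angle, one shared sign, and $\mathcal O(d)$ operations per round.*

## IV. Fundamental Limits

### A. Preliminaries

In this section the interference entries are symmetric $\alpha$-stable with scale $\delta$. They are i.i.d. over coordinates and rounds and independent of the fading. We take $\sigma>0$ and let $\mathcal W$ be the centered ball of radius $R=G/(8\gamma)$.

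Losses are *admissible* if each $f_n$ is convex with $\Vert\nabla f_n\Vert\le G$ on $\mathcal W$, Assumptions 1 and 2 hold, and $\boldsymbol w^*\in\mathcal W$.

**Definition 4.** *A scheme selects, in each round $t$, a point $\boldsymbol w_t$ and a common orthogonal matrix $\boldsymbol U_t$ using past observations and its own randomness. It observes (3), and after $k$ rounds it returns an estimate $\widehat{\boldsymbol w}$. The minimax error is*
$$\mathcal E_k=\sup_{\text{fading law}}\ \inf_{\text{scheme}}\ \sup_{\text{admissible losses}}\mathbb E\Vert\widehat{\boldsymbol w}-\boldsymbol w^*\Vert^2,$$
*where the fading law has mean $\mu$ and variance at most $\sigma^2$.*

The lower bounds thus allow the scheme to know the fading law. Our algorithms do not use this knowledge.

The stable density $p_\xi$ is smooth, even, and positive. Let $J=\int(p_\xi')^2/p_\xi$ be its Fisher information. A stable variable can be written as $\delta\sqrt{2A}\,Z$, where $Z$ is standard normal and $A>0$ is independent of $Z$ with $\mathbb Ee^{-tA}=e^{-t^{\alpha/2}}$. Convexity of the Fisher information gives
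$$J\le\frac{\mathbb E[1/A]}{2\delta^2}=\frac{\Gamma(1+2/\alpha)}{2\delta^2}.\tag{12}$$
In particular, $J\le\delta^{-2}$ when $\alpha\ge1$.

### B. Optimality of the Rate

**Theorem 2.** *For $N\ge2$, $\alpha\in(0,2]$, and all $k$ and $d$,*
$$\mathcal E_k\ge\max\left\{\frac d{k\mu^2\gamma^2J+\pi^2d/R^2},\ \Big(\frac{6k\gamma^2(N\mu^2+\sigma^2)}{\sigma^2G^2}+\frac{\pi^2}{R^2}\Big)^{-1}\right\}.\tag{13}$$
*If moreover $\alpha>1$, $d\ge2$, and $\sigma^2\le N\mu^2$, then*
$$\frac H{13}\le\liminf_{k\to\infty}k\mathcal E_k\le\limsup_{k\to\infty}k\mathcal E_k\le32c_\alpha H,\qquad H=\frac{d\delta^2+\sigma^2G^2/N}{\mu^2\gamma^2}.\tag{14}$$

*Proof:* See Appendix C. ∎

The gap in (14) can be closed for large models. Any linear combination of the maps $T_m$ with coefficients summing to one still has divergence $d$. Such a combination can approximate the score function of the interference, much as in the classical theory of efficient linear combinations of order statistics [20].

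**Theorem 3.** *Fix $\alpha\in(0,2]$, $\varepsilon>0$, and all parameters other than $d$ and $k$. For every sufficiently large $d$, there is a linear combination $T$ of the maps $T_m$ for which (4), with $\eta_k=1/(\mu\gamma k)$, satisfies*
$$\limsup_{k\to\infty}k\,\mathbb E\Vert\boldsymbol w_k-\boldsymbol w^*\Vert^2\le(1+\varepsilon)\frac d{\mu^2\gamma^2J},$$
*uniformly over admissible losses and fading laws.*

*Proof:* See Appendix D. ∎

**Remark 6.** *By the first term of (13), the constant $d/(\mu^2\gamma^2J)$ cannot be lowered. In this limit, stable interference costs exactly as much as Gaussian noise of variance $1/J$.*

### C. The Limit of Server-Side Processing

**Theorem 4.** *Let $\alpha\in(0,2)$ and $N\ge3$. There is $c>0$, independent of $k$ and $d$, with the following property. For every $k$ and $d$, there exist a nonnegative fading law with mean $\mu$ and variance $\sigma^2$, and two admissible collections of losses, such that every scheme with $\boldsymbol U_t\equiv\boldsymbol I$ satisfies*
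$$\mathbb P\big(\Vert\widehat{\boldsymbol w}-\boldsymbol w^*\Vert\ge c\,k^{-1/(4-\alpha)}\big)\ge\tfrac14$$
*for at least one of the two collections. For $d=1$ this holds for all schemes.*

*Proof:* See Appendix E. ∎

**Remark 7.** *Since $2/(4-\alpha)<1$, no form of clipping, normalization, momentum, or batching applied to the received signal of [1] can match Theorem 1. The condition $d\ge2$ in that theorem is also necessary.*

**Remark 8.** *Theorem 4 concerns the worst case over fading laws with given mean and variance, which is the class considered in [1]. The hard law depends on $k$. We claim no such barrier for a particular law such as Rayleigh fading.*

## V. Conclusion

Heavy-tailed interference need not slow the order of convergence of analog over-the-air learning. A common rotation and a receiver with constant divergence produce an unbiased gradient of finite variance, and GD then attains the optimal mean square rate $1/k$. Processing at the server alone cannot achieve this. Two questions remain open.

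- *What if an impulse hits all waveforms at once?* Lemma 1 still holds for isotropic stable interference, but the trimmed energy then has infinite mean.
- *What is the exact constant in a fixed dimension?* Theorem 3 treats the regime in which interference dominates fading. When the two are comparable, we determine the error only up to a constant factor.

## Appendix

### A. Proof of Theorem 1

Write $\Delta_k=\boldsymbol w_k-\boldsymbol w^*$ and $b_k=\mathbb E\Vert\Delta_k\Vert^2$.

*Moments of the gradient estimate.* Let $m=\lfloor d/2\rfloor$ and $j=\lceil m/2\rceil$. Then $d/(d-m)\le2$ and $m+1-j\ge(m+1)/2$, so $\kappa_{m,j}\le8$. Also $j\ge1$ and $j+1\ge d/4$. Lemma 3 applies with $q\ge2\alpha>2$ and gives $\mathbb E\,r_j(\boldsymbol\xi_k)\le c_\alpha d\nu^2$.

The fading model gives $\mathbb E[\boldsymbol v_k\mid\mathcal F_k]=\mu\nabla f(\boldsymbol w_k)$. Since $\Vert\nabla f(\boldsymbol w_k)\Vert\le\lambda\Vert\Delta_k\Vert$, Assumption 3 gives
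$$\mathbb E\big[\Vert\boldsymbol v_k\Vert^2\mid\mathcal F_k\big]\le\mu^2\Vert\nabla f(\boldsymbol w_k)\Vert^2+\frac{\sigma^2}{N^2}\sum_n\Vert\nabla f_n(\boldsymbol w_k)\Vert^2\le\frac{\sigma^2G^2}N+\frac\Lambda8\Vert\Delta_k\Vert^2.$$
Apply Lemmas 1 and 2 conditionally on $(\mathcal F_k,\boldsymbol v_k,\boldsymbol\xi_k)$ to obtain
$$\mathbb E[\boldsymbol g_k\mid\mathcal F_k]=\mu\nabla f(\boldsymbol w_k),\qquad\mathbb E\Vert\boldsymbol g_k\Vert^2\le S+\Lambda b_k.\tag{15}$$
By induction on $k$, all these second moments are finite.

*The recursion.* The remaining argument is classical [21]. It uses only (15), strong convexity, and $\Lambda\ge\mu^2\gamma^2$. The projection is nonexpansive and $\langle\nabla f(\boldsymbol w_k),\Delta_k\rangle\ge\gamma\Vert\Delta_k\Vert^2$, so
$$b_{k+1}\le(1-2\mu\gamma\eta_k+\Lambda\eta_k^2)\,b_k+S\eta_k^2.\tag{16}$$

Put $t=k+k_0$. Suppose that for some $c>1$ and all $k\ge k_1$ we have $t\ge c$ and
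$$b_{k+1}\le(1-c/t)\,b_k+\theta^2S/t^2.\tag{17}$$
Let $Q=\theta^2S/(c-1)$. Then
$$\Big(1-\frac ct\Big)\frac Qt+\frac{\theta^2S}{t^2}=\frac{Q(t-1)}{t^2}\le\frac Q{t+1},$$
and hence $b_{k+1}-Q/(t+1)\le(1-c/t)(b_k-Q/t)$. Iterating and using $1-x\le e^{-x}$ yields
$$b_k\le\frac Q{k+k_0}+\Big(\frac{k_1+k_0}{k+k_0}\Big)^cb_{k_1},\qquad k\ge k_1.\tag{18}$$

In case (i), $\Lambda\eta_k\le\mu\gamma$ and $k_0\ge\mu\gamma\theta$. Thus (17) holds with $c=\mu\gamma\theta$ and $k_1=1$, and (18) is (10).

In case (ii), take $k_0=0$ and any $c\in(1,2\mu\gamma\theta)$. By (16), inequality (17) holds from some $k_1$ on. Then (18) gives $\limsup_k kb_k\le\theta^2S/(c-1)$. Letting $c\uparrow2\mu\gamma\theta$ proves (11). ∎

In the setting of Section IV, $b_{k_1}\le4R^2$, and $k_1$ depends only on $c,\theta,\mu,\gamma,\Lambda$. So (11) holds uniformly over admissible losses and fading laws.

### B. Proofs of Corollaries 1 and 2

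For Corollary 1, put $a=\mu\gamma\theta$. For all large $k$ we have $2\rho/k\le ak^{-\rho}\le1$ and, by (16),
$$b_{k+1}\le(1-ak^{-\rho})b_k+\theta^2Sk^{-2\rho}.$$
If $b_k\le Qk^{-\rho}$ with $Q\ge2\theta^2S/a$, it follows that
$$b_{k+1}\le Qk^{-\rho}(1-ak^{-\rho}/2)\le Qk^{-\rho}(1-\rho/k)\le Q(k+1)^{-\rho}.$$
Taking $Q$ large enough to start the induction proves the claim.

For Corollary 2 it suffices to verify (15) with the stated constants.

(a) This follows from Lemmas 1 and 2 exactly as in Appendix A.

(b) If $d\ge12/\alpha$, choose $m$ and $j$ as in Appendix A. Then $\kappa_{m,j}\le8$ and $q\ge3$, so Lemma 3 gives $V=3(4e)^{2/\alpha}d\nu^2$. For the finitely many $d$ with $2/\alpha<d<12/\alpha$, take $m=j=d-1$, so that $q=d\alpha>2$. Apply (a) and take the largest of the resulting constants.

(c) A block of size $d'\in\{2,3\}$ has $\lfloor d'/2\rfloor=1$. By Lemmas 1–3, its estimate is conditionally unbiased for the corresponding block $\boldsymbol v'$ of $\boldsymbol v_k$, and its second moment is at most $8(\mathbb E\Vert\boldsymbol v'\Vert^2+c_\alpha d'\nu^2)$. Summing over blocks gives (15). No independence between the blocks of $\boldsymbol U_k$ is used. ∎

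### C. Proof of Theorem 2

We use the van Trees inequality [22] in the following form. Suppose a smooth family of densities with parameter $z\in[-r,r]$ has Fisher information at most $I$. Under the prior density $r^{-1}\cos^2(\pi z/2r)$, every estimator has mean square error at least $(I+\pi^2/r^2)^{-1}$. We condition throughout on the scheme's own randomness.

*Interference.* Take $h_{n,t}\equiv\mu$ and $f_n(\boldsymbol w)=\frac\gamma2\Vert\boldsymbol w-\boldsymbol z\Vert^2$, with $\boldsymbol z\in[-r,r]^d$ and $r=R/\sqrt d$. These losses are admissible, and
$$\boldsymbol y_t=\mu\gamma\boldsymbol U_t(\boldsymbol w_t-\boldsymbol z)+\boldsymbol\xi_t.$$
The score of $(\boldsymbol y_1,\dots,\boldsymbol y_k)$ with respect to $z_i$ is
$$\mu\gamma\sum_{t=1}^k\sum_{l=1}^d(\boldsymbol U_t)_{li}\,\frac{p_\xi'}{p_\xi}(\xi_{t,l}).$$
The terms indexed by $t$ are martingale differences. Each has variance $\mu^2\gamma^2J$, because the columns of $\boldsymbol U_t$ are unit vectors. Put the product prior on $\boldsymbol z$ and apply the inequality to each $z_i$, conditionally on the other coordinates. Summing over $i$ gives the first term of (13).

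*Fading.* Let $h_{n,t}$ be normal with mean $\mu$ and variance $\sigma^2$. Let $a_n=G/2$ for $\lfloor N/2\rfloor$ agents, $a_n=-G/2$ for as many others, and $a_n=0$ for a remaining agent if $N$ is odd. Then $\sum_na_n=0$ and $\sum_na_n^2\ge NG^2/6$. For $|z|\le R$, the losses
$$f_n(\boldsymbol w)=\frac\gamma2\Vert\boldsymbol w-z\boldsymbol e_1\Vert^2+a_n\langle\boldsymbol e_1,\boldsymbol w\rangle$$
are admissible.

The jointly normal variables $\bar h_t=N^{-1}\sum_nh_{n,t}$ and $\zeta_t=N^{-1}\sum_na_nh_{n,t}$ are uncorrelated, hence independent. The variance of $\zeta_t$ is at least $\sigma^2G^2/(6N)$. Since
$$\boldsymbol v_t=\gamma\bar h_t\boldsymbol w_t+(\zeta_t-\gamma\bar h_tz)\boldsymbol e_1,$$
all observations can be computed from the i.i.d. triples $(\bar h_t,\ \zeta_t-\gamma\bar h_tz,\ \boldsymbol\xi_t)$. One triple has Fisher information
$$\frac{\gamma^2\,\mathbb E\bar h_t^2}{\operatorname{Var}\zeta_t}\le\frac{6\gamma^2(N\mu^2+\sigma^2)}{\sigma^2G^2}$$
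about $z$. This gives the second term of (13).

*Proof of (14).* By (12), (13), and $\sigma^2\le N\mu^2$,
$$\liminf_k k\mathcal E_k\ge\frac{\max\{d\delta^2,\ \sigma^2G^2/(12N)\}}{\mu^2\gamma^2}\ge\frac H{13}.$$
The upper bound is (11) with $\theta=1/(\mu\gamma)$ and $\nu=2\delta$. ∎

### D. Proof of Theorem 3

*Choice of the receiver.* The function $\psi=-p_\xi'/p_\xi$ is odd, and $\mathbb E\psi(\xi)^2=J$. The linear span of $\{\chi_t:t>0\}$ contains every odd, continuous, compactly supported function with finitely many linear pieces. It is therefore dense among the odd functions in $L^2(p_\xi)$.

For $\varphi$ in this span, integration by parts gives $\mathbb E\varphi'(\xi)=\mathbb E[\varphi(\xi)\psi(\xi)]$. Approximating $\psi/J$ in $L^2(p_\xi)$ and rescaling, we find a finite sum $\varphi=\sum_l\omega_l\chi_{t_l}$ such that
$$\mathbb E\varphi'(\xi)=\sum_l\omega_lu_l=1,\qquad\mathbb E\varphi(\xi)^2\le\frac{1+\varepsilon/2}J,$$
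where $u_l=\mathbb P(|\xi|<t_l)\in(0,1)$. This choice does not depend on $d$. Define
$$m_l=\lfloor(1-u_l)d\rfloor,\qquad T=\sum_l\omega_lu_lT_{m_l}.$$
Then $\operatorname{div}T=d$ almost everywhere, so Lemma 1 gives the first part of (15).

*Response to interference alone.* Let $\boldsymbol\xi$ have i.i.d. stable entries. Put $\tau_l=|\boldsymbol\xi|_{(m_l+1)}$ and $\beta_l=u_ld/(d-m_l)\le1$. As $d\to\infty$, $\beta_l\to1$. Also $\tau_l\to t_l$ in probability, because the distribution function of $|\xi|$ is continuous and strictly increasing.

Apply (9) with $j=m_l$. There $t_0\le\nu(e/(1-u_l))^{1/\alpha}$ and $q\to\infty$, so $\mathbb E\tau_l^4$ is bounded for large $d$. Hence $\tau_l\to t_l$ in $L^2$. For every $i$,
$$|T(\boldsymbol\xi)_i-\varphi(\xi_i)|\le\sum_l|\omega_l|\big(|\tau_l-t_l|+(1-\beta_l)t_l\big).$$
It follows that $d^{-1}\mathbb E\Vert T(\boldsymbol\xi)\Vert^2\to\mathbb E\varphi(\xi)^2$.

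*Effect of the signal.* By (8), $\Vert T(\boldsymbol\xi+\boldsymbol x)-T(\boldsymbol\xi)\Vert\le M\sqrt d\,\Vert\boldsymbol x\Vert_\infty$ with $M=2\sum_l|\omega_l|$. A coordinate of a uniform unit vector has fourth moment $3/(d(d+2))$. So for fixed $\boldsymbol v$,
$$\mathbb E\Vert\boldsymbol U\boldsymbol v\Vert_\infty^2\le\big(\mathbb E\Vert\boldsymbol U\boldsymbol v\Vert_4^4\big)^{1/2}\le\sqrt{3/d}\,\Vert\boldsymbol v\Vert^2.$$
For admissible losses, $\mathbb E\Vert\boldsymbol v_k\Vert^2\le(\mu^2+\sigma^2)G^2$. Minkowski's inequality now gives
$$\big(\mathbb E\Vert\boldsymbol g_k\Vert^2\big)^{1/2}\le\big(\mathbb E\Vert T(\boldsymbol\xi)\Vert^2\big)^{1/2}+M(3d)^{1/4}G\sqrt{\mu^2+\sigma^2}.$$
For large $d$, the square of the right side is at most $(1+\varepsilon)d/J$. Thus (15) holds with $S=(1+\varepsilon)d/J$ and $\Lambda=\mu^2\gamma^2$. The recursion in Appendix A, with $\theta=1/(\mu\gamma)$, completes the proof. ∎

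### E. Proof of Theorem 4

We use a tempered positive stable fading law of index slightly below one. Under this law, one agent with a large gradient is hard to distinguish from two agents whose gradients have a slightly smaller sum.

*The fading law.* Let $\epsilon\in(0,1/2]$, and put
$$p=1-\epsilon,\qquad\tau=\frac{\mu\epsilon}{\sigma^2},\qquad b=\frac{\mu\tau^\epsilon}{\Gamma(\epsilon)}.$$
Let $h\ge0$ be the sum of the points of a Poisson process on $(0,\infty)$ with intensity $bx^{-1-p}e^{-\tau x}$. By Campbell's formula,
$$\mathbb Eh=b\,\Gamma(\epsilon)\tau^{-\epsilon}=\mu,\qquad\operatorname{Var}h=b\,\Gamma(1+\epsilon)\tau^{-1-\epsilon}=\sigma^2.$$
Since $\epsilon\Gamma(\epsilon)=\Gamma(1+\epsilon)\ge1/2$, we also have $b\le2\mu\epsilon\tau^\epsilon$.

*The losses.* Put $a=G/(4N)$. In both collections, let $f_n(\boldsymbol w)=\frac{N\gamma}{2(N-2)}\Vert\boldsymbol w\Vert^2$ for $n\ge3$. The first two agents have the following losses.

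- In collection 0, $f_1(\boldsymbol w)=Na\langle\boldsymbol e_1,\boldsymbol w\rangle$ and $f_2=0$.
- In collection 1, $f_1(\boldsymbol w)=f_2(\boldsymbol w)=2^{-1/p}Na\langle\boldsymbol e_1,\boldsymbol w\rangle$.

All gradients have norm at most $3G/8$ on $\mathcal W$, and $\nabla^2f=\gamma\boldsymbol I$. The two minimizers are $-(a/\gamma)\boldsymbol e_1$ and $-2^{-\epsilon/p}(a/\gamma)\boldsymbol e_1$. Both lie in $\mathcal W$, so both collections are admissible. The distance between the minimizers is
$$\frac a\gamma\big(1-2^{-\epsilon/p}\big)\ge\frac a\gamma\big(1-2^{-\epsilon}\big)\ge\frac{a\epsilon}{2\gamma}.\tag{19}$$

*Reduction to i.i.d. observations.* When $\boldsymbol U_t=\boldsymbol I$, the received vector under collection $i$ is
$$\boldsymbol y_t=Z_t^{(i)}\boldsymbol e_1+(0,\xi_{t,2},\dots,\xi_{t,d})^{\mathsf T}+\frac{\gamma}{N-2}\Big(\sum_{n\ge3}h_{n,t}\Big)\boldsymbol w_t,$$
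where
$$Z_t^{(0)}=ah_{1,t}+\xi_{t,1},\qquad Z_t^{(1)}=2^{-1/p}a(h_{1,t}+h_{2,t})+\xi_{t,1}.$$
Under both collections, the output of the scheme is therefore the same randomized function of the i.i.d. variables $Z_1^{(i)},\dots,Z_k^{(i)}$. The Kullback–Leibler divergence between the two output laws is at most $kD$, where $D$ is the divergence of the law of $Z_1^{(0)}$ from that of $Z_1^{(1)}$.

*Bound on $D$.* By scaling and superposition of Poisson processes, the fading part of $Z_1^{(i)}$ is a Poisson sum with intensity
$$\ell_i(x)=ba^px^{-1-p}e^{-\tau_ix}\,\mathbb 1\{x>0\},\qquad\tau_0=\tau/a,\quad\tau_1=2^{1/p}\tau_0.$$
The prefactors agree because $2(2^{-1/p})^p=1$. Since $\tau_0\le\tau_1\le4\tau_0$, for $x>0$ we have
$$|\ell_0(x)-\ell_1(x)|\le3ba^p\tau_0\,x^{-p}e^{-\tau_0x}.$$

The stable interference has Lévy density $\ell(x)=A_\alpha\delta^\alpha|x|^{-1-\alpha}$, with a constant $A_\alpha>0$. Because $\ell$ is symmetric, $Z_1^{(i)}$ is the limit in law, as $r\downarrow0$, of the sum of the points of a Poisson process with the finite intensity $(\ell_i+\ell)\mathbb 1\{|x|>r\}$.

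The divergence between Poisson processes with finite intensities $\phi_0$ and $\phi_1$ is
$$\int\Big(\phi_0\log\frac{\phi_0}{\phi_1}-\phi_0+\phi_1\Big)\le\int\frac{(\phi_0-\phi_1)^2}{\phi_1}.$$
Data processing and the lower semicontinuity of divergence under weak convergence give
$$D\le\int_0^\infty\frac{(\ell_0-\ell_1)^2}{\ell}\,dx\le\frac{9b^2a^{2p}\tau_0^2}{A_\alpha\delta^\alpha}\cdot\frac{\Gamma(\alpha+2\epsilon)}{(2\tau_0)^{\alpha+2\epsilon}}.$$
Now $b^2a^{2p}\le4\mu^2a^2\epsilon^2\tau_0^{2\epsilon}$ and $\tau_0=\mu\epsilon/(a\sigma^2)$. Hence $D\le K\epsilon^{4-\alpha}$, where
$$K=\frac{36\mu^2a^2}{A_\alpha\delta^\alpha}\Big(\frac\mu{a\sigma^2}\Big)^{2-\alpha}\max_{\alpha\le x\le\alpha+1}\Gamma(x).$$

*Testing.* Choose $\epsilon=c_1k^{-1/(4-\alpha)}$ with $c_1=\min\{1/2,(2K)^{-1/(4-\alpha)}\}$. Then $kD\le1/2$. By Pinsker's inequality, the two output laws are within total variation distance $1/2$.

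By (19), the open balls of radius $a\epsilon/(4\gamma)$ around the two minimizers are disjoint. The two probabilities of missing the correct ball therefore sum to at least $1/2$. This proves the claim with $c=ac_1/(4\gamma)$.

Finally, let $d=1$. Then $U_t\in\{-1,1\}$ and $U_ty_t=v_t+U_t\xi_t$. By symmetry, $U_t\xi_t$ has the same stable law and is independent of the past and of the current fading. Every scheme can thus be simulated by one with $U_t\equiv1$. ∎
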